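# Sharp Hölder Thresholds for Riemannian Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian diffusion models replace Brownian motion by a walk along geodesics with Gaussian velocities. Xu, Zhang, Nakahira, Qu and Chi (2026) bound the resulting sampling error in terms of the injectivity radius, the curvature, and two derivatives of the curvature. Brownian motion itself needs no derivative of the metric. We determine how many derivatives the walk needs.

For the sampler the answer is $3/4$. If the metric is bounded in $C^\alpha$ with $\alpha>3/4$, the unmodified algorithm converges in total variation at a polynomial rate, for arbitrary data and $L_2$-accurate scores. If $\alpha<3/4$, then at every small stepsize it has constant error on some smooth metric arbitrarily $C^\alpha$-close to a flat one, even with exact scores. The forward walk has the same threshold for data of bounded entropy, but its threshold for point masses is $1$. The proofs use a multiscale estimate for geodesics, a discrete Itô formula, and metrics that trap geodesics in curved channels.

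## 1 Introduction

The Riemannian score-based generative model (RSGM) of De Bortoli et al. (2022) uses two Markov chains on a manifold $(\mathcal M,g)$.

1. The *forward* walk starts from the data and imitates Brownian motion:
$$Z_{n+1}=\exp_{Z_n}(\sqrt h\,\xi_n),$$
where $\xi_n$ is a standard Gaussian tangent vector.
2. The *reverse* walk starts from the uniform distribution and adds an estimated score to each step.

In Euclidean space the forward walk is exact. On a manifold it is not. Xu et al. (2026) identify this Brownian motion simulation error as the main obstacle to analyzing the sampler. They control it with a heat kernel parametrix, under assumptions on four derivatives of $g$.

The target of the sampler is much less sensitive to $g$, because the heat flow is stable under uniform convergence of metrics. Geodesics are driven by $\nabla g$, and ripples that the heat flow ignores can deflect them. The distinction matters when the metric comes from a fine mesh or a learned model. We therefore ask:

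> *Which norm of the metric must be controlled in order to choose a stepsize?*

### 1.1 Our contribution

We answer this question on the Hölder scale, apart from the endpoints. For $\alpha>3/4$, and uniformly over smooth metrics bounded in $C^\alpha$, the output $Y_0$ of RSGM satisfies
$$\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))\le Ce^{-cT}+\varepsilon_{\mathsf{score}}+h^{1/30}\operatorname{poly}(T,\delta^{-1}).$$
In this class neither the curvature nor the Christoffel symbols are bounded, and a step may be far longer than the injectivity radius. The table gives the full picture for $d\ge2$.

| Process | Converges uniformly | Can fail |
|---|---|---|
| Reverse walk, arbitrary data | $\alpha>3/4$ (Theorem 1) | $\alpha<3/4$ (Theorem 3) |
| Forward walk, data of bounded entropy | $\alpha>3/4$ (Theorem 2) | $\alpha<3/4$ (Theorem 3) |
| Forward walk, point mass | $\alpha>1$ (classical; Theorem 4) | $\alpha<1$ (Theorem 4) |

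**Techniques.** The available bound on the one-step error exceeds $h$, so errors cannot be added step by step. We use three ingredients instead: (i) an induction on frequency showing that most geodesics are nearly straight; (ii) a coercivity estimate for the Dirichlet form of the walk; and (iii) forward and backward martingales, which make the one-step errors cancel.

### 1.2 Related works

**Geodesic walks and diffusion samplers.** Jørgensen (1975) proved convergence of geodesic walks on a fixed smooth manifold. Rates were obtained by Cheng et al. (2022) under curvature bounds, and by Zhan and Sugiyama (2026) under bounds on an embedding. Xu et al. (2026) is the closest work, and we analyze the same algorithm. For $\alpha>1$ the Christoffel symbols are Hölder continuous, and the weak error analysis of Mikulevičius and Platen (1991) applies. We know of no earlier guarantee for geodesic walks below one derivative.

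Other schemes behave differently. Lattice chains approximate symmetric diffusions with measurable coefficients (Stroock and Zheng, 1997). Blanchet et al. (2026) and F. Chen et al. (2026) obtain exact or high-accuracy samplers by changing the algorithm.

**Trajectories in rough fields.** Champagnat and Jabin (2010) prove well-posedness of Newton's equation for forces in $H^{3/4}\cap L^\infty$. Their exponent refers to the force, which for us has regularity $\alpha-1<0$.

We borrow the orthogonality behind velocity averaging (Golse et al., 1988), the averaging of fields along shifted curves (Catellier and Gubinelli, 2016), and the martingale methods of Kipnis and Varadhan (1986) and Lyons and Zheng (1988). Our critical time scale is the focusing distance for rays in random media (Kulkarny and White, 1982). The counterexamples draw on channeling in bent crystals (Tsyganov, 1976), accelerator modes (Chirikov, 1979), and corrugations in the spirit of Nash (1954).

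## 2 Backgrounds

### 2.1 Geometry and notation

Fix a closed connected $d$-manifold $\mathcal M$, a finite atlas of relatively compact charts, and a partition of unity. Hölder norms are computed in these charts, and $C^\alpha$ means $C^{1,\alpha-1}$ when $1<\alpha<2$. We write $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$.

For a smooth metric $g$, let $\mu$ be the normalized volume, $\rho$ the distance, and $\Delta$ the Laplace–Beltrami operator. Densities are taken with respect to $\mu$, and $\|\cdot\|$ is the $L^2$ norm. We use $\mathsf{TV}(p,q)=\sup_A|p(A)-q(A)|$.

### 2.2 Heat flow and the geodesic walk

Let $P_t=e^{t\Delta/2}$, $p_t=P_tp_0$, and $r=\sqrt h$. Give $T\mathcal M$ the law under which $x\sim\mu$ and $v$ is standard Gaussian in $T_x\mathcal M$. By Liouville's theorem, composition with the geodesic flow is a unitary group $U_s$. Write $\Pi$ for the average over $v$, and $Xf(x,v)=df_x(v)$.

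The transition operator of the forward walk is $Q=\Pi U_r$. It is self-adjoint on $L^2(\mu)$, by the symmetry $v\mapsto-v$. Define
$$\mathcal E(u)=\langle u,(I-Q)u\rangle=\tfrac12\|U_ru-u\|^2,\qquad \|u\|_h^2=\mathcal E(u)+h\|u\|^2.$$

## 3 Main Results

**Algorithm 1 (RSGM, in the form of Xu et al., 2026).** Let $t_k=\delta+kh$ and $T=t_N$. Draw $Y_N\sim\mu$. For $k=N,\dots,1$:

1. Draw a standard Gaussian $G_k\in T_{Y_k}\mathcal M$ and set $\Delta_k=h\hat s_{t_k}(Y_k)+\sqrt h\,G_k$.
2. If $|\Delta_k|\le h^{1/4}$, set $Y_{k-1}=\exp_{Y_k}(\Delta_k)$. Otherwise draw $Y_{k-1}\sim\mu$.

**Assumption 1 (Hölder geometry).** The metric is smooth, and in each chart $K^{-1}I\preceq g\preceq KI$ and $\|g\|_{C^\alpha}\le K$.

Smoothness is qualitative and serves to define the exponential map. Unless indicated otherwise, constants $C,c>0$ depend only on $\mathcal M$ with its atlas, $\alpha$ and $K$.

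**Assumption 2 (Score error).**
$$\sum_{k=1}^N h\,\mathbb E_{p_{t_k}}|\hat s_{t_k}-\nabla\log p_{t_k}|^2\le\varepsilon_{\mathsf{score}}^2.$$

**Theorem 1 (Reverse walk).** *Let Assumptions 1 and 2 hold with $\alpha>3/4$. For every probability measure $p_0$, $0<\delta\le2$ and $T\ge1$,*
$$\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))\le Ce^{-cT}+\varepsilon_{\mathsf{score}}+CT^2\delta^{-3d/2-6}h^{1/30}.$$

**Theorem 2 (Forward walk).** *Let Assumption 1 hold with $\alpha>3/4$. For $1\le nh\le2$,*
$$\mathsf{TV}(Q^np_0,p_{nh})\le Ch^c+C\sqrt h\,\log\big(2+\mathsf{KL}(p_0\|\mu)\big).$$

**Theorem 3 (Failure below 3/4).** *For $d\ge2$ there are $c,h_0>0$, depending only on $d$, with the following property. For all $\alpha<3/4$, $\varepsilon>0$, $h\le h_0$ and $T\ge2$, there is a smooth metric on $\mathbb T^d$ with $\|g-I\|_{C^\alpha}\le\varepsilon$, for which $p_0=1+\frac12\cos x_1$ is a probability density and:*

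*(a) for some $\delta\in[1,2]$ with $(T-\delta)/h$ an integer, Algorithm 1 with exact scores has $\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))\ge c$;*

*(b) $\mathsf{TV}(Q^kp_0,p_{kh})\ge c$ for all even $k$ with $1\le kh\le2$.*

**Theorem 4 (Point masses).**

*(a) Under Assumption 1 with $1<\alpha<2$, the forward walk from any point $x$ satisfies $W_1(\mathsf{Law}(Z_n),P_{nh}\delta_x)\le Ch^c$ for $nh\le2$.*

*(b) Let $d\ge2$, $\alpha<1$, $h,\varepsilon>0$ and $n\ge1$. There is a smooth metric on $\mathbb T^d$ with $\|g-I\|_{C^\alpha}\le\varepsilon$ such that, with probability at least $1-\varepsilon$, the first two coordinates of the walk from $0$ stay within $\varepsilon$ of $0$ for $n$ steps.*

**Comparison.** Theorem 1 removes the curvature and injectivity assumptions of Xu et al. (2026), as well as their pointwise bound on $\hat s$. Under those assumptions, their bound has a better power of $h$ and is polynomial in $d$. We do not track the dependence on $d$.

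**Between the thresholds.** For $3/4<\alpha<1$, the forward walk is accurate even for data of entropy $\exp(o(h^{-1/2}))$. Yet it can leave a point mass almost where it started.

## 4 Proof Outline

In Steps I–III we may assume that $3/4<\alpha<1$ and that $h$ is smaller than a constant.

**Step I. Most geodesics are nearly straight.** Coordinate balls below are centered in fixed compact subsets of the charts.

**Lemma 1.** *Let $B$ be a coordinate ball of radius $\ell\le c$, and let $(x,v)$ be uniform on $\{x\in B,\ |v|_g\le1\}$. The geodesic $\gamma$ with these initial data satisfies, in coordinates,*
$$\mathbb E\sup_{|s|\le\ell}|\dot\gamma(s)-v|\le C\ell^{3/5}.$$

A heuristic explains the threshold. Along a typical line, the component of $g$ at frequency $\lambda$ gives an impulse $\lambda^{1-\alpha}\sqrt{\ell/\lambda}$ in time $\ell$. The displacement reaches one wavelength at $\ell=\lambda^{2\alpha/3-1}$. If successive impulses then align, they act as a force of size $\lambda^{1-4\alpha/3}$. The proof must also handle the bending caused by all other frequencies.

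**Step II. The walk damps high frequencies.** Applying Lemma 1 at all scales below the step length gives the following.

**Lemma 2.** *(a) Every $u\in L^2(\mu)$ splits as $u_1+u_2$, with $u_1$ smooth and $r\|\nabla u_1\|+\|u_2\|\le C\|u\|_h$.*

*(b) There is $q\in(1,2)$ such that $\|Qu\|\le Ch^{-1}\|u\|_{L^q}$.*

**Step III. A discrete Itô formula.**

**Lemma 3.** *Let $\varphi$ be a signed measure of total mass $|\varphi|(\mathcal M)\le1$. Let $0<\delta\le 2$, $T=\delta+Nh\ge1/2$ and $f_n=P_{T-nh}\varphi$. Put $D=\delta^{-d/2-2}$. For the forward walk with $Z_0\sim\mu$,*
$$\Big\|\max_{n\le N}\Big|f_n(Z_n)-f_0(Z_0)-r\sum_{j<n}\langle\nabla f_j(Z_j),\xi_j\rangle\Big|\,\Big\|\le CTDh^{3/20}.$$

After stopping, the martingale in this formula is the density of a path law whose endpoint is close to $p_\delta$. We compare that law with the sampler by relative entropy, as in S. Chen et al. (2023). This proves Theorem 1.

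**Step IV. Bending a fixed fraction of all geodesics.** On a torus, write $\bar v_L=L^{-1}\int_0^L\dot\gamma(s)\,ds$, regarded as a function on $T\mathbb T^d$.

**Lemma 4.** *For $d\ge2$ there are $\ell_0,c,C>0$ and smooth metrics $g_n$ on $\mathbb T^d$ such that, for all large $n$,*
$$\|g_n-I\|_\infty\le Cn^{-3/2},\qquad\|\nabla g_n\|_\infty\le Cn^{1/2},\qquad\|\bar v_{\ell_0}\|^2\le d-c.$$

These metrics tend to $I$ in $C^\alpha$ for every $\alpha<3/4$. Rescaling puts the bending inside a single step and gives Theorem 3. Theorem 4(b) uses a simpler device, a nested family of spirals with one spiral for each step.

## 5 Conclusion

A Hölder bound on the metric determines a valid stepsize for RSGM when the exponent exceeds $3/4$, and does not when it is smaller. For the forward walk from a point, the threshold is $1$. Three questions remain open.

- *Endpoints.* We do not decide the cases $\alpha=3/4$ and, for point masses, $\alpha=1$.
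- *Rates.* The power $h^{1/30}$ is not optimized.
- *Dimension.* It would be useful to find a Hölder-type assumption that gives constants polynomial in $d$.

## References

- Blanchet, Jin, Liu (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
- Catellier, Gubinelli (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* 126.
- Champagnat, Jabin (2010). Well posedness in any dimension for Hamiltonian flows with non BV force terms. *Comm. PDE* 35.
- F. Chen, Chewi, Daskalakis, Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- S. Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. *ICLR*.
- Cheng, Zhang, Sra (2022). Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS*.
- Chirikov (1979). A universal instability of many-dimensional oscillator systems. *Phys. Rep.* 52.
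- De Bortoli, Mathieu, Hutchinson, Thornton, Teh, Doucet (2022). Riemannian score-based generative modelling. *NeurIPS*.
- Gilbarg, Trudinger (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- Golse, Lions, Perthame, Sentis (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76.
- Jørgensen (1975). The central limit problem for geodesic random walks. *Z. Wahrsch. Verw. Gebiete* 32.
- Kipnis, Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes. *Comm. Math. Phys.* 104.
- Kulkarny, White (1982). Focusing of waves in turbulent inhomogeneous media. *Phys. Fluids* 25.
- Lyons, Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Mikulevičius, Platen (1991). Rate of convergence of the Euler approximation for diffusion processes. *Math. Nachr.* 151.
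- Moser (1962). On invariant curves of area-preserving mappings of an annulus. *Nachr. Akad. Wiss. Göttingen*.
- Nash (1954). $C^1$ isometric imbeddings. *Ann. Math.* 60.
- Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- Rudin (1959). Some theorems on Fourier coefficients. *Proc. AMS* 10.
- Stroock, Zheng (1997). Markov chain approximations to symmetric diffusions. *Ann. IHP Probab. Stat.* 33.
- Tsyganov (1976). Some aspects of the mechanism of a charge particle penetration through a monocrystal. Fermilab TM-682.
- Xu, Zhang, Nakahira, Qu, Chi (2026). Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499.
- Young (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.
- Zhan, Sugiyama (2026). Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626.

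## A Preliminaries

**Heat estimates.** Let Assumption 1 hold with any $\alpha\in(0,1)$. Ellipticity gives a spectral gap of at least $c$ and the bound $\|P_t\|_{L^1\to L^\infty}\le C\min(t,1)^{-d/2}$ (Nash, 1958). By the spectral theorem, $\|\Delta^jP_t\|_{L^1\to L^\infty}\le C\min(t,1)^{-d/2-j}$ for $j\le2$, and $\mathsf{TV}(p_T,\mu)\le Ce^{-cT}$.

The Schauder estimate states that $\|f\|_{C^{1,\alpha}}\le C(\|f\|_\infty+\|\Delta f\|_\infty)$ (Gilbarg and Trudinger, 2001, Theorem 8.32). Put $\|f\|_*=\|f\|_{C^{1,\alpha}}+\|\Delta f\|_\infty$. With $\varphi$ and $D$ as in Lemma 3, we obtain
$$\|P_t\varphi\|_*+\|\Delta P_t\varphi\|_*\le CD\qquad(t\ge\delta).\tag{1}$$

**Young's inequality** (Young, 1936). Let $\|\cdot\|_{\rm var}$ be the $5/3$-variation seminorm on $[s,t]$. For Lipschitz paths $f,W$,
$$\Big|\int_s^tf\,dW-f(s)(W(t)-W(s))\Big|\le C\|f\|_{\rm var}\|W\|_{\rm var}.$$

**Rudin–Shapiro signs** (Rudin, 1959). There are signs $\epsilon_0,\epsilon_1,\ldots$ such that, for every interval $J$ of indices and every real $\tau$,
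$$\Big|\sum_{l\in J}\epsilon_le^{il\tau}\Big|\le C|J|^{1/2}.\tag{2}$$

**Small twist theorem** (Moser, 1962, Theorem 3). Let $\omega$ be smooth on a compact interval, with $\omega'\ne0$. There are $m,\delta_0,C$ such that the following holds for every $\kappa\in(0,1]$. Consider an annulus map
$$(\theta,I)\mapsto\big(\theta+\kappa(\omega(I)+f_1),\ I+\kappa f_2\big),\qquad\|f_1\|_{C^m}+\|f_2\|_{C^m}\le\delta_0.$$
If every simple closed curve going around the annulus meets its image, then some such curve, of length at most $C$, is invariant.

## B Straightness of geodesics

Here $p$ denotes a momentum, and $\lambda,\nu$ are powers of two. Call a symmetric matrix field on $\mathbb T^d$ *admissible* if it is a finite sum $a=\sum_{\lambda\ge1}a_\lambda$ with these properties:

- $a_\lambda$ has Fourier support in $\{|\zeta|\le2\lambda\}$, and also in $\{|\zeta|\ge\lambda/2\}$ when $\lambda\ge2$;
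- $\|a_\lambda\|_\infty\le K\lambda^{-\alpha}$;
- each partial sum $a_{\le\nu}$ is within $1/10$ of $I$ in operator norm.

An *$a$-trajectory* solves $\dot x=a(x)p$, $\dot p=-\frac12\nabla a(x)[p,p]$. This flow preserves Lebesgue measure and $|p|_a=a(x)[p,p]^{1/2}$. Let $\mathbb P_a$ be the uniform law on $\{|p|_a\le1\}$. We will prove that
$$\mathbb E_a\sup_{s\le\ell}|p(s)-p(0)|\le C\ell^{3/5}\qquad(\ell\le1).\tag{3}$$

Fix $\beta$ with $\max(0.49,\,1-2\alpha/3)<\beta<1/2$. This is possible because $\alpha>3/4$. Put $\epsilon=3\beta-3+2\alpha>0$. We will choose a large power of two $R$, then a small $\eta$, then a large power of two $S$. Dependence on $R$ is shown by a subscript until $R$ is fixed. Dependence on $S$ is always shown.

### B.1 Averages along curves

For a tensor-valued function $F$ on $\mathbb R^d$, set
$$\|F\|_\lambda^2=\int|F(Ry/\lambda)|^2(1+|y|)^{-d-1}dy.$$
Translation by $e$ increases this norm by a factor of at most $(1+\lambda|e|/R)^{(d+1)/2}$. If $F$ is bounded with Fourier support in $\{|\zeta|\le2\lambda\}$, then
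$$\|\nabla F\|_\lambda\le C\lambda\|F\|_\lambda,\qquad|F(0)|\le C_R\|F\|_\lambda,\qquad\|F\|_{\lambda'}\le C_R\|F\|_\lambda\quad(\lambda'\ge\lambda).\tag{4}$$
The first two bounds follow by reproducing $F$ with a Schwartz kernel at scale $1/\lambda$. For the third, use the pointwise bound on the ball of radius $R/\lambda$ and compare the weights outside it.

For a path $x$ and an interval $J$, define
$$[u]^\lambda_{x,J}=\sup_{J'\subset J}\Big\|\int_{J'}u(x(s)+\cdot)\,ds\Big\|_\lambda,$$
where $J'$ ranges over subintervals. We omit $J$ when it is $[0,\ell]$. If $u$ has Fourier support in $\{|\zeta|\le2\lambda\}$, then
$$[u]^\lambda_{x+e,J}\le C\Big(1+\frac\lambda R\sup_J|e|\Big)^{(d+1)/2}\Big(1+\lambda\int_J|\dot e|\Big)[u]^\lambda_{x,J}.\tag{5}$$
To see this, put $F(s,y)=\int_{s_0}^su(x+y)$ and apply the translation and gradient bounds to
$$\int_{s_0}^{s_1}u(x+e+y)\,ds=F(s_1,y+e(s_1))-\int_{s_0}^{s_1}\nabla F(s,y+e(s))\,\dot e(s)\,ds.$$

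Let $b$ be admissible with Fourier support in $\{|\zeta|\le2\lambda\}$. Call a point $z_*$ *$(\lambda,\ell)$-regular* if its $b$-trajectory $(x_*,p_*)$ satisfies
$$|p_*|_b\le3,\qquad\ell\|\nabla b\|_\infty\le\eta,\qquad\ell\,[\nabla^2b]^\lambda_{x_*}\le\eta.$$
Its *box* consists of the points $z_*+(y,q)$ with $|y|\le R/\lambda$ and $|q|\le R/(\lambda\ell)$. Put $B(s)=\int_0^sb(x_*)$.

**Lemma 5.** *Let $\eta$ be small in terms of $R$, and let $z_*$ be regular. Suppose $(x,p)$ starts at a point $z_*+(y,q)$ of its box, and that on $[0,s_1]\subset[0,\ell]$ we have $|p|\le6$ and*
$$\dot x=b(x)p+f_1,\qquad\dot p=-\tfrac12\nabla b(x)[p,p]+f_2,\qquad|f_1|,\ \Big|\int_0^sf_2\Big|\le\frac\eta{\lambda\ell},$$
*with $f_1,f_2$ continuous. Then $e=x-x_*-y-B(s)q$ satisfies $|\dot e|+|p-p_*-q|\le1/(\lambda\ell)$ on $[0,s_1]$.*

*Proof.* By a continuity argument we may assume the conclusion with $2$ in place of $1$. Put $\tilde x=x-x_*$ and $\tilde p=p-p_*$. Then $|\tilde x|\le CR/\lambda$ and $|\dot{\tilde x}|+|\tilde p|\le CR/(\lambda\ell)$, and
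$$\dot{\tilde p}=-\tfrac12\int_0^1\nabla^2b(x_*+\theta\tilde x)[\tilde x,p_*,p_*]\,d\theta-\tfrac12\nabla b(x)[p+p_*,\tilde p]+f_2.$$
By (4) and (5), the time primitive of $\nabla^2b(x_*+\theta\tilde x)$ is at most $C_R\eta/\ell$. The tensor $\tilde x\otimes p_*\otimes p_*$ has supremum and total variation at most $C_R/\lambda$. Integrate the first term by parts and bound the others directly. This gives $|\tilde p-q|\le C_R\eta/(\lambda\ell)$. The same bound follows for
$$\dot e=b(x_*)(\tilde p-q)+(b(x)-b(x_*))p+f_1.$$
A small $\eta$ closes the argument. ∎

### B.2 Cancellation along regular trajectories

**Lemma 6.** *Let $R$ be large in terms of $\epsilon$, and let $\ell\le1$. If $u$ on $\mathbb T^d$ has Fourier support in $\{\lambda/2\le|\zeta|\le2\lambda\}$, then*
$$\int\big([u]^\lambda_x\big)^2dz\le C_R\,\ell\lambda^{-1+\epsilon}\|u\|_\infty^2.$$
*The integral is over the $(\lambda,\ell)$-regular points $z$ with $|p|_b\le2$, and $x$ is the $b$-trajectory of $z$.*

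*Proof.* Normalize $\|u\|_\infty=1$ and drop the superscript $\lambda$. Let $G_\ell$ be the set of regular points with $|p|_b\le2+\min(1,R/(\lambda\ell))$, and let $\mathcal N(\ell)$ be the integral over $G_\ell$. If $\lambda\ell\le R^2$, then $\mathcal N(\ell)\le C\ell^2\le CR^2\ell/\lambda$. For $\lambda\ell>R^2$ we claim that
$$\mathcal N(\ell)\le C(\log R)^2\,R\,\mathcal N(\ell/R).\tag{6}$$
At most $\log\lambda/\log R$ iterations of (6) prove the lemma, provided $C(\log R)^2\le R^\epsilon$.

*Comparison within a box.* Divide $[0,\ell]$ into $R$ equal intervals $J_i$. Fix $z_*\in G_\ell$, and let $x$ be a $b$-trajectory from its box. By Lemma 5, $x-x_*$ is at most $CR/\lambda$ and has variation at most $C/\lambda$ on each $J_i$. So (5) gives, with constants independent of $R$,
$$[u]_{x,J_i}\asymp[u]_{x_*,J_i},\qquad[\nabla^2b]_{x,J_i}\le C\eta/\ell.\tag{7}$$
Also $|p|_b\le2+CR/(\lambda\ell)$. For large $R$, this trajectory therefore lies in $G_{\ell/R}$ at the start of each $J_i$.

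*Orthogonality.* Rescale the box by $y=Ry'/\lambda$ and $q=Rq'/(\lambda\ell)$, and let $x_{\rm lin}=x_*+y+B(s)q$. For a fixed shift $y_0$, the function
$$F_i(y',q')=\int_{J_i}u(x_{\rm lin}(s)+y_0)\,ds$$
has frequencies $(\zeta,B(s)\zeta/\ell)$ with $s\in J_i$ and $R/2\le|\zeta|\le2R$.

Choose a Schwartz function $\chi(y',q')$ with Fourier support in the unit ball and $|\chi|\ge1$ on the box. A frequency $(\zeta_0,\zeta_1)$ of $\chi F_i$ satisfies $|\zeta_0|\ge R/4$ and $|\zeta_1-B(s)\zeta_0/\ell|\le3$ for some $s\in J_i$. Since $B(s)-B(s')\succeq0.9(s-s')I$ for $s>s'$, this determines $s$ up to $C\ell/R$. The Fourier supports of the $\chi F_i$ thus have bounded overlap.

Apply Plancherel's theorem, and then integrate over $y_0$ against the weight defining $\|\cdot\|_\lambda$. For every index set $\mathcal I$ we get
$$\operatorname*{avg}_{\rm box}\Big\|\sum_{i\in\mathcal I}\int_{J_i}u(x_{\rm lin}+\cdot)\Big\|_\lambda^2\le C\sum_{i\in\mathcal I}\int|\chi|^2[u]_{x_{\rm lin},J_i}^2\,dy'dq'\le C\sum_{i\in\mathcal I}[u]_{x_*,J_i}^2.$$
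The last step is (5), whose factor here is bounded by a fixed polynomial in $|y'|+|q'|$.

*Summation.* Every subinterval of $[0,\ell]$ consists of at most $2\log_2R$ dyadic groups of the $J_i$ and two partial intervals. Moreover $[u]_x\le C[u]_{x_{\rm lin}}$, by Lemma 5 and (5). Cauchy–Schwarz and (7) now give
$$\int_{\rm box}[u]_x^2\,dz\le C(\log R)^2\sum_i\int_{\rm box}[u]_{x,J_i}^2\,dz.$$
A maximal separated set of centers covers $G_\ell$ by boxes of bounded overlap. Summing over these boxes and using Liouville's theorem proves (6). ∎

From now on $R$ and $\eta$ are fixed.

### B.3 Induction on frequency

Call an interval $J$ *$\lambda$-bad* for an $a$-trajectory if $\lambda^2|J|\,[a_\lambda]^\lambda_{x,J}>1$. The trivial bound on the integral shows that a bad interval has
$$|J|\ge c\lambda^{-1+\alpha/2}.\tag{8}$$

**Lemma 7.** *For every admissible $a$ and all $\lambda$ and $\ell>0$,*
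$$\mathbb P_a\big([0,\ell]\text{ is }\lambda\text{-bad}\big)\le C(\lambda^\beta\ell)^3.$$

*Proof.* Let $\mathsf B$ be the best constant over admissible fields whose top frequency is at most a given number. It is finite by (8). We bound it independently of that number.

**Step I: the impulse of high frequencies.** Bisect $[0,\ell]$ repeatedly, stopping at intervals that are not $\lambda$-bad. For the resulting partition, put $\mathcal C_\lambda=\sum_J1/(\lambda|J|)$.

Let $0<\ell'\le\ell$. Intervals of length at least $\ell'$ contribute at most $\ell/(\lambda\ell'^2)$. Each shorter interval has a bad parent. By stationarity, those of length $t$ contribute at most $(\ell/t)(\lambda t)^{-1}\mathsf B(2\lambda^\beta t)^3$ in expectation. Summing over dyadic $t<\ell'$ gives
$$\mathcal C_\lambda\le\frac\ell{\lambda\ell'^2}(1+\mathcal X),\qquad\mathcal X\ge0,\quad\mathbb E_a\mathcal X\le C\mathsf B(\lambda^\beta\ell')^3.\tag{9}$$

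Let $W_\lambda(s)=\int_0^s\nabla a_\lambda(x)$ and $W=\sum_\lambda W_\lambda$. By (4), the oscillation of $W_\lambda$ on a partition interval $J$ is at most
$$C\min\big((\lambda|J|)^{-1},\ \lambda^{1-\alpha}|J|\big)\le C\lambda^{-3/8}.$$
Its piecewise linear interpolant has total variation at most $C\mathcal C_\lambda$. Over time $t$, the remainder changes by at most $C\min(\lambda^{-3/8},t\lambda^{1/4})$, and these bounds sum over $\lambda$ to $Ct^{3/5}$. Writing $\mathcal C_{>\Lambda}=\sum_{\lambda>\Lambda}\mathcal C_\lambda$, we obtain
$$\sup|W_{>\Lambda}|\le C\mathcal C_{>\Lambda},\qquad\|W_{>\Lambda}\|_{\rm var}\le C(\mathcal C_{>\Lambda}+\ell^{3/5}),\qquad\|W_{\le\Lambda}\|_{\rm var}\le C\ell\Lambda^{1/4}.\tag{10}$$

The momentum is bounded and $dp=-\frac12dW[p,p]$. Young's inequality therefore gives $\|p\|_{\rm var}\le C\|W\|_{\rm var}(1+\|p\|_{\rm var})$. If $\|W\|_{\rm var}\le c$, it follows that
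$$\|p\|_{\rm var}\le C\|W\|_{\rm var},\qquad\Big|\int_0^sdW_{>\Lambda}[p,p]\Big|\le C\mathcal C_{>\Lambda}+C\ell^{3/5}\|W\|_{\rm var}.\tag{11}$$

**Step II: three exceptional events.** Fix a frequency $\nu$ and put $\pi_0=(\nu^\beta\ell)^3$. We will show that $[0,\ell]$ is $\nu$-bad with probability at most $(C_S+CS^{-c}\mathsf B)\pi_0$. By (8), we may assume that $\nu$ is large in terms of $S$ and that $c\nu^{-5/8}\le\ell\le\nu^{-\beta}$.

Let $b=a_{\le\nu/S}$. Let $(x,p)$ and $(x_*,p_*)$ be the $a$- and $b$-trajectories from the same point $z\sim\mathbb P_a$.

*High frequencies.* Fix $\theta\in(\beta,1/2)$. For $\lambda>S\nu$, apply (9) with $\ell'=\ell(\nu/\lambda)^\theta$, and Markov's inequality to $\{\mathcal X>1\}$. Outside an event of probability $CS^{-c}\mathsf B\pi_0$,
$$\mathcal C_{>S\nu}\le CS^{-c}/(\nu\ell).$$
Then (10) gives $\|W\|_{\rm var}\le C_S\nu^{-0.24}$. We also have $\ell^{3/5}\le\nu^{-0.29}$ and $1/(\nu\ell)\ge\nu^{-0.51}$. For large $\nu$, (11) thus yields
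$$\Big|\int_0^s\nabla a_{>S\nu}(x)[p,p]\Big|\le\frac{CS^{-c}}{\nu\ell}\qquad(s\le\ell).\tag{12}$$

*Low frequencies.* For $\lambda\le\nu/S$, put $A_\lambda=(\lambda/\nu)^{\beta/2}$. Halving the momentum of $z$ halves the speed of its trajectory and gives a law bounded by $C\mathbb P_b$. Apply the definition of $\mathsf B$ to the admissible field $b$ and the interval $[0,2\ell/A_\lambda]$. This gives
$$\mathbb P_a\big(\lambda^2\ell\,[a_\lambda]^\lambda_{x_*}>A_\lambda\big)\le C\mathsf B\pi_0(\lambda/\nu)^{3\beta/2}.$$
These probabilities sum to at most $CS^{-c}\mathsf B\pi_0$. Outside these events, (4) gives $\ell[\nabla^2b]^{\lambda}_{x_*}\le CS^{-\beta/2}$ for every $\lambda\ge\nu/S$. Also $\ell\|\nabla b\|_\infty\le C\nu^{-0.24}$. So for large $S$, the point $z$ is $(\lambda,\ell)$-regular for all these $\lambda$.

*Middle frequencies.* Let $\epsilon_1$ be small in terms of $S$. Apply Lemma 6 and Chebyshev's inequality on the regular set. We get
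$$[a_\lambda]^\lambda_{x_*}\le\epsilon_1/(\nu^2\ell)\qquad(\nu/S<\lambda\le S\nu),\tag{13}$$
outside a further event of probability at most $C_S\ell^3\nu^{3-2\alpha+\epsilon}=C_S\pi_0$.

**Step III: comparing the two trajectories.** Work outside the three events. We apply Lemma 5 at frequency $\nu$, with $y=q=0$ and
$$f_1=(a-b)(x)p,\qquad f_2=-\tfrac12\nabla(a-b)(x)[p,p].$$
First, $|f_1|\le C_S\nu^{-\alpha}\le\eta/(\nu\ell)$.

Suppose that $|\dot x-\dot x_*|+|p-p_*|\le2/(\nu\ell)$ up to time $s$. For a middle frequency, write
$$\nabla a_\lambda(x)[p,p]=\nabla a_\lambda(x)[p_*,p_*]+\nabla a_\lambda(x)[p+p_*,p-p_*].$$
Integrate the first term by parts using (4), (5) and (13), and bound the second directly. The middle frequencies contribute at most $C_S(\epsilon_1+\nu^{-0.24})/(\nu\ell)$ to $|\int_0^sf_2|$.

Together with (12), this gives $|\int_0^sf_2|\le\eta/(\nu\ell)$, once we choose $S$, then $\epsilon_1$, then the lower bound on $\nu$. Lemma 5 improves the constant $2$ to $1$, so the comparison holds on all of $[0,\ell]$.

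By (5) and (13), $[a_\nu]^\nu_x\le C\epsilon_1/(\nu^2\ell)$, and the interval is not $\nu$-bad. We have proved $\mathsf B\le C_S+CS^{-c}\mathsf B$. For large $S$ the last term can be absorbed. ∎

### B.4 Proof of Lemma 1

Lemma 7 and (9), with $\ell'=\min(\ell,\lambda^{-\beta})$, give
$$\mathbb E_a\mathcal C_\lambda\le C\big((\lambda\ell)^{-1}+\ell\lambda^{2\beta-1}\big).$$
This is summable because $\beta<1/2$. Taking $\Lambda\asymp\ell^{-8/5}$ in (10) gives $\mathbb E_a\|W\|_{\rm var}\le C\ell^{3/5}$. Moreover $\sup|p(s)-p(0)|\le C\|W\|_{\rm var}$. This follows from (11) when the variation is small, and from boundedness of $p$ otherwise. Hence (3) holds.

To localize, make an affine change of coordinates so that $B$ is centered at $0$ and $g(0)=I$. The geodesics in question stay in a ball of radius $C\ell$. Cut off $g^{-1}-I$ at this scale and repeat it periodically, with a period comparable to $\ell$ that divides $2\pi$. Adding $I$ gives a smooth field $a$ on $\mathbb T^d$ with $\|a-I\|_\infty\le C\ell^\alpha$ and $\|a\|_{C^\alpha}\le C$.

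Its Littlewood–Paley truncations are admissible, with a larger $K$, and converge in $C^2$. So (3) holds for $a$. The ball $B$ fills a fixed fraction of a period cell, and $|\dot x(s)-\dot x(0)|\le C|p(s)-p(0)|+C\ell^\alpha$. Negative times follow by reversing $v$. ∎

## C Brownian motion simulation error

### C.1 Proof of Lemma 2

Let $\|\cdot\|_{\rm b}$ be the $L^2$ norm for the invariant probability measure on $\{|v|_g\le1\}$, and put $A_\ell u=\ell^{-1}\int_0^\ell U_su\,ds$. For a standard Gaussian $\xi$ and real $t$,
$$\mathbb E\cos(t|\xi|)\ge-1+c,\qquad1-\mathbb E\cos(t|\xi|)\ge c\min(1,t^2),\qquad|\mathbb Ee^{it|\xi|}|\le\frac C{1+|t|}.$$
Apply the spectral theorem to the unit-speed geodesic flow. At frequency $\omega$, the multiplier of $A_r$ has mean square comparable to $(1+r|\omega|)^{-2}$ over the speeds in the unit ball. Comparing multipliers gives
$$Q\succeq(-1+c)I,\qquad\|u-A_ru\|_{\rm b}^2\le C\mathcal E(u),\qquad\|Qu\|\le C\|A_ru\|_{\rm b}.\tag{14}$$

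Multiplication by a fixed smooth cutoff is bounded for $\|\cdot\|_h$. We may therefore assume that $u$ is supported in a chart, embed the chart in $\mathbb T^d$, and extend the metric. For small $r$ this does not change $A_ru$.

Put $A_\ell^0u(x,v)=\ell^{-1}\int_0^\ell u(x+sv)\,ds$. Let $u_\lambda$ be the orthogonal dyadic Fourier pieces of $u$, and let $\mathcal H(u)^2=\sum_\lambda\min(1,r\lambda)^2\|u_\lambda\|^2$, omitting the constant mode. Plancherel's theorem gives
$$\|u-A_r^0u\|_{\rm b}\ge c\,\mathcal H(u),\qquad\|A_\ell^0u_\lambda\|_{\rm b}\le C(\lambda\ell)^{-1/2}\|u_\lambda\|.\tag{15}$$

Suppose $u$ has frequencies at most $2\lambda$. Cover the torus by balls $B$ of radius $\ell$ with bounded overlap. A reproducing kernel gives $\sum_B\ell^d\sup_{CB}|\nabla u|^2\le C(1+\lambda\ell)^d\|\nabla u\|^2$. Since $|\dot\gamma-v|$ is bounded, Lemma 1 also bounds its second moment on each ball. Therefore
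$$\|(A_\ell-A_\ell^0)u\|_{\rm b}\le C\ell^{13/10}(1+\lambda\ell)^{d/2}\|\nabla u\|.\tag{16}$$

For $\ell\le r$, stationarity gives $\|A_ru\|_{\rm b}\le\|A_\ell u\|_{\rm b}+C(\ell/r)\|u\|$. When $m=\lambda r\ge1$, take $\ell=m^\theta/\lambda$ with a small $\theta>0$. Then (15) and (16) yield
$$\|A_ru_\lambda\|_{\rm b}\le C\big(m^{-\theta/2}+m^{\frac3{10}(\theta-1)+\theta(1+d/2)}+m^{\theta-1}\big)\|u_\lambda\|\le C(\lambda r)^{-c}\|u_\lambda\|.\tag{17}$$
Summing gives $\|A_ru\|_{\rm b}\le Cr^{-c}\|u\|_{H^{-c/2}}$. Sobolev embedding and (14) prove (b).

For (a), use (16) on frequencies below $M/r$, and (15) and (17) on the rest:
$$\|(A_r-A_r^0)u\|_{\rm b}\le(C_Mr^{3/10}+CM^{-c})\,\mathcal H(u).$$
Choose $M$ large and then $r$ small. By (14) and (15), $\mathcal H(u)\le C\mathcal E(u)^{1/2}$. Split $u$ at frequency $1/r$, and multiply both parts by a chart cutoff equal to one on its support. ∎

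### C.2 Proof of Lemma 3

**Step I: consistency.** Lemma 1 implies
$$\|U_sXf-Xf\|\le C|s|^{3/10}\|f\|_*.\tag{18}$$
On $\{|v|_g\le1\}$ this follows from the pointwise bound $C\|f\|_*(|s|^\alpha+|\dot\gamma(s)-v|)$ for small $s$, and it is trivial for other $s$. It extends to Gaussian $v$ by scaling, since a Gaussian is a uniform point of the ball times an independent $\chi_{d+2}$ variable.

Put $e_f=Qf-f-\frac h2\Delta f$. Since $Qf-f=\Pi\int_0^r(U_sXf-Xf)\,ds$, we have $\|e_f\|\le Cr^{13/10}\|f\|_*$. For smooth $u_1$, unitarity and $\langle Xf,Xu_1\rangle=-\langle\Delta f,u_1\rangle$ give
$$\langle e_f,u_1\rangle=-\int_0^r\!\!\int_0^s\langle U_{s'}Xf-Xf,\,Xu_1\rangle\,ds'\,ds.$$
By (18) this is at most $Cr^{23/10}\|f\|_*\|\nabla u_1\|$ in absolute value. Lemma 2(a) combines the two estimates into
$$|\langle e_f,u\rangle|\le Cr^{13/10}\|f\|_*\|u\|_h.\tag{19}$$

**Step II: decomposition.** By (1) and the heat equation,
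$$f_{n+1}(Z_{n+1})-f_n(Z_n)-r\langle\nabla f_n(Z_n),\xi_n\rangle=m_n+e_{f_n}(Z_n)+\tfrac h2\big[\Delta f_n(Z_n)-\Delta f_{n+1}(Z_{n+1})\big]+O(Dh^2).$$
Here $m_n$ is $\int_0^r(U_sXf_n-Xf_n)\,ds$ evaluated at $(Z_n,\xi_n)$, minus its conditional mean given $Z_n$. It is a martingale difference of norm at most $CDr^{13/10}$. Doob's inequality bounds its maximal sum by $CD\sqrt T\,r^{3/10}$. The bracket telescopes. It remains to treat $e_{f_n}$.

**Step III: cancellation.** Let $w_n=(h+I-Q)^{-1}e_{f_n}$ and $u_n=(I-Q)w_n$, so that $e_{f_n}=hw_n+u_n$. By (19) and the spectral theorem,
$$\|w_n\|_h+\|u_n\|\le CDr^{13/10},\qquad\|u_{n+1}-u_n\|\le CDhr^{13/10}.$$
The second bound uses $\|f_{n+1}-f_n\|_*\le CDh$. In particular $\sum_nh\|w_n\|\le CTDr^{3/10}$.

By reversibility,
$$m_n^+=w_n(Z_{n+1})-Qw_n(Z_n),\qquad m_n^-=w_n(Z_n)-Qw_n(Z_{n+1})$$
are forward and backward martingale differences, each of variance at most $2\mathcal E(w_n)$. They satisfy
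$$2\sum_{j<n}u_j(Z_j)=\sum_{j<n}(m_j^++m_j^-)+u_0(Z_0)-u_n(Z_n)+\sum_{j<n}(u_{j+1}-u_j)(Z_{j+1}).$$
Apply Doob's inequality in both time directions, and use $\max_n|u_n(Z_n)|^2\le\sum_n|u_n(Z_n)|^2$. The maximum over $n$ of the right side has norm at most $CTDr^{3/10}$. ∎

## D Curved channels: proof of Lemma 4

It suffices to treat $d=2$ and take a product with a flat torus. Let $\kappa$ be a small constant and $n\ge\kappa^{-2}$. On the $(t,x)$-plane, consider the metric $e^{2\Phi}(dt^2+dx^2)$, where
$$\Phi=\kappa^3x+V,\qquad V=\frac{\kappa^2}{n^2}\sum_{l=0}^{n-1}\epsilon_l\cos(n^2x-lnt).$$
By (2) and summation by parts, $|V|\le Cn^{-3/2}$ and $|\nabla V|\le Cn^{1/2}$.

In the complex coordinate $\zeta=\kappa^{-3}(e^{\kappa^3(x+it)}-1)$, this metric is $e^{2V}|d\zeta|^2$. Take a cutoff $\chi$ equal to one on $[-2,2]^2$ and supported in $(-5/2,5/2)^2$. Then $g_n=e^{2\chi V}|d\zeta|^2$ extends to the $\zeta$-torus and satisfies the first two bounds of the lemma. We show that many of its geodesics are nearly straight in $(t,x)$, and hence curved in $\zeta$.

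**Step I: reduction to a pendulum.** A geodesic graph $x(t)$ with slope $v=x'$ satisfies
$$x''=(1+v^2)(\Phi_x-v\Phi_t).$$
This equation preserves the area form $e^\Phi(1+v^2)^{-3/2}dx\wedge dv$.

Fix an integer $0\le j\le\kappa n$. Put $v_j=j/n$, $\tau=nt$, $y=n^2x-jnt$ and $v=v_j+\kappa w/n$. Shifting $y$ by $\pi$ if necessary, we may assume $\epsilon_j=1$. With dots for $\tau$-derivatives,
$$\dot y=\kappa w,\qquad\dot w=\kappa(1+v^2)\Big[\kappa-\sum_l\epsilon_l\Big(1+\frac{vl}n\Big)\sin\big(y-(l-j)\tau\big)\Big].$$
This system is $2\pi$-periodic in $y$ and $\tau$. The error bounds below hold in any fixed $C^m$ norm on bounded sets of $(y,w)$, uniformly in $\tau,j,n,\kappa$.

By (2), replacing $v$ by $v_j$ in the terms $l\ne j$ costs $O(\kappa^2n^{-1/2})$. Those terms then equal $-\kappa\partial_\tau H$, where
$$H=(1+v_j^2)\sum_{l\ne j}\epsilon_l\Big(1+\frac{v_jl}n\Big)\frac{\cos(y-(l-j)\tau)}{l-j}.$$
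By (2) and summation by parts, the indices with $|l-j|\asymp2^i$ contribute $O(2^{-i/2})$. Thus $H=O(1)$. In the variable $\tilde w=w+\kappa H$, the system becomes
$$\dot y=\kappa\tilde w+O(\kappa^2),\qquad\dot{\tilde w}=-\kappa\sin y+O(\kappa^2).$$
Its period map $F$ is therefore within $O(\kappa^2)$ of the time-$2\pi\kappa$ map of the standard pendulum.

**Step II: trapping.** At $\tau=2\pi k$, the invariant form is a fixed multiple of
$$e^{2\pi k\kappa^3j/n^2}\varrho(y,\tilde w)\,dy\wedge d\tilde w,\qquad\varrho=1+O(1/n).$$
Replace $\tilde w$ by $\hat w=\int_0^{\tilde w}\varrho$. Then $F$ has constant Jacobian $e^{-2\pi\kappa^3j/n^2}\in[e^{-1/n},1]$. Composing with a dilation of $\hat w$ gives an area-preserving map $F_0=F+O(1/n)$.

Choose an annulus of pendulum librations on which the frequency has nonzero derivative. A curve going around this annulus and its $F_0$-image both surround the center and enclose equal areas, so they meet. For a small fixed $\kappa$, the small twist theorem applies in action-angle coordinates. It gives an $F_0$-invariant disc $\mathcal D$ with area at least $c$ and perimeter at most $C$, uniformly in $j$ and $n$.

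If $z\in\mathcal D$ and $F(z)\notin\mathcal D$, then $F_0(z)$ lies within $C/n$ of $\partial\mathcal D$. Such points have area at most $C/n$. For $k\le n$, the Jacobian of $F^k$ is at least $1/e$. Hence the points that leave $\mathcal D$ within $c_1n$ periods have area at most $Cc_1$.

For small $c_1$, at least half of $\mathcal D$ stays. The corresponding geodesics have slope $v_j+O(1/n)$ for $0\le t\le t_0$, where $t_0\in(0,1/2]$ is a constant.

**Step III: counting.** Now $\kappa$ is fixed. Each trapped set has $dx\,dv$-area at least $cn^{-3}$. It has at least $cn^2$ disjoint translates with $x\in[0,1]$. There are at least $cn$ values of $j$, with disjoint ranges of slopes. The trapped geodesics thus occupy area at least $c$ at $t=0$, and hence at every $t\le t_0$. Their unit tangent vectors with $t\le t_0/2$ have Liouville measure at least $c$.

In the $\zeta$-plane, the direction of such a geodesic is $\kappa^3t+\arg(v_j+i)+O(1/n)$. Put $\ell_0=t_0/4$. For speeds in $[1/4,1]$ and large $n$, this turning makes $|\bar v_{\ell_0}|$ at most $1-c$ times the speed. For every other geodesic the ratio is at most $1+o(1)$. Since speed and direction are independent, $\|\bar v_{\ell_0}\|^2\le d-c$. ∎

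## E Proof of main results

### E.1 Proof of Theorem 1

Let $\mathbb P$ be the law of the stationary walk with its velocities. Put $f_n=p_{T-nh}$ and $\eta=h^{1/15}$. We may assume that $T^2D^3h^{1/30}$ is small. Let $\bar\xi_n=\xi_n\mathbf 1_{|\xi_n|\le h^{-1/4}}$, and define
$$M_n=p_T(Z_0)+r\sum_{j<n}\langle\nabla f_j(Z_j),\bar\xi_j\rangle,\qquad\mathcal R=\max_{n\le N}|M_n-f_n(Z_n)|.$$
Lemma 3, Doob's inequality and Gaussian tails give $\|\mathcal R\|\le CTDh^{3/20}$.

**Step I: a comparison law.** Let $\tau$ be the first $n\le N$ with $M_n<\eta$ or $|M_n-f_n(Z_n)|>\eta^2$, and let $\tau=\infty$ if there is none. The increments of $M$ are at most $CDh^{1/4}\le\eta/2$. So $d\mathbb P^*=M_{N\wedge\tau}\,d\mathbb P$ is a probability law.

Let $E$ be the event that $\tau=\infty$ and all $|\xi_n|\le h^{-1/4}$. Since $M_n\le CD+\mathcal R$,
$$\mathbb P^*(E^c)\le\eta+CD\eta^{-4}\|\mathcal R\|^2+CTh\le CT^2D^3h^{1/30}.\tag{20}$$

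**Step II: relative entropy.** Define $\tilde{\mathbb P}$ as follows. Draw $Z_0\sim p_T$. For $n<\tau$, draw $\xi_n\sim\mathcal N(r\hat s,I)$, where $\hat s=\hat s_{T-nh}(Z_n)$. Afterwards use standard Gaussians.

Under $\mathbb P^*$ and for $n<\tau$, the conditional density of $\xi_n$ relative to the Gaussian is $1+\psi$, where $\psi=r\langle b,\bar\xi_n\rangle$ and $b=\nabla f_n(Z_n)/M_n$. Its mean is $r\varsigma b$, where $\varsigma=1-O(h)$ is the variance of a coordinate of $\bar\xi_n$. Expand $(1+\psi)\log(1+\psi)$ to fourth order; the odd terms integrate to zero. The conditional relative entropy is at most
$$\tfrac h2\varsigma|b|^2+Ch^2|b|^4-h\varsigma\langle b,\hat s\rangle+\tfrac h2|\hat s|^2\le h|\hat s-s|^2+2h|s-b|^2+Ch^2(1+|b|)^4,$$
where $s=\nabla\log f_n(Z_n)$.

Before $\tau$ we have $M_n\le2f_n(Z_n)$, $M_n|s-b|^2\le CD^2\eta$ and $|b|\le CD/\eta$. Since $Z_n\sim\mu$ under $\mathbb P$, the chain rule gives
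$$\mathsf{KL}(\mathbb P^*\|\tilde{\mathbb P})\le2\varepsilon_{\mathsf{score}}^2+CTD^2\eta+CThD^4\eta^{-4}.\tag{21}$$

**Step III: conclusion.** On $E$ no reset occurs. So on $E$, the law $\tilde{\mathbb P}$ agrees with Algorithm 1 started from $p_T$, with $\xi_n=\Delta_{N-n}/r$. Also $M_N\le p_\delta(Z_N)+\eta^2$ on $E$. Applying this to the complement of a measurable set $A$ gives
$$\mathbb P^*(E,\ Z_N\in A)\ge p_\delta(A)-\mathbb P^*(E^c)-\eta^2.$$
Consequently
$$p_\delta(A)-\Pr(Y_0\in A)\le\mathsf{TV}(p_T,\mu)+\mathsf{TV}(\mathbb P^*,\tilde{\mathbb P})+\mathbb P^*(E^c)+\eta^2.$$
Now use (20), (21) and Pinsker's inequality $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$. ∎

### E.2 Proof of Theorem 2

Put $H=2+\mathsf{KL}(p_0\|\mu)$. We may assume that $h$ is small and $\sqrt h\log H\le1$.

**Step I: operator norm.** For $h\le\delta\le1$, Lemma 2(a) gives
$$\|u-P_\delta u\|\le C\sqrt{\delta/h}\,\|u\|_h.\tag{22}$$
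Let $1/2\le kh\le2$. By (14) and the spectral theorem, $\|Q^ku\|_h^2\le Ch\|u\|^2$. Hence $(I-P_\delta)(Q^k-P_{kh})$ has norm at most $C\sqrt\delta$. Conditioning Lemma 3 on $Z_0$ bounds the norm of $(Q^k-P_{kh})P_\delta$, and thus of its adjoint, by $CDh^{3/20}$. Optimizing in $\delta$ gives, for some $c_1\in(0,1)$,
$$\|Q^k-P_{kh}\|_{L^2\to L^2}\le Ch^{c_1}.\tag{23}$$

**Step II: reaching $L^2$.** Conditioning $p_0$ on $\{\log p_0\le H/\sqrt h\}$ changes it by at most $\sqrt h$ in total variation. So we may assume $p_0\le A=2e^{H/\sqrt h}$.

Let $\theta=2(1-1/q)<1$, with $q$ from Lemma 2(b), and define $q_i$ by $1-1/q_i=\theta^i/2$. Interpolation with $\|Q\|_{L^1\to L^1}=1$ gives $\|Q\|_{L^{q_{i+1}}\to L^{q_i}}\le(C/h)^{\theta^i}$. Therefore
$$\|Q^kp_0\|\le(C/h)^{1/(1-\theta)}A^{\theta^k/2}.$$
After $n_0=\lceil C\log(H/h)\rceil$ steps, the norm is at most $h^{-C}$.

Now take $\delta=h^{c_1/d}$. For a probability density $u$, (22) and Nash's bound give
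$$\|u\|^2\le C(\delta/h)\mathcal E(u)+C\delta^{-d/2}.$$
By (14), $\|u\|^2-\|Qu\|^2\ge c\mathcal E(u)$. Each step thus multiplies $\|u\|^2$ by at most $1-ch/\delta$, until it is $O(\delta^{-d/2})$. With $n_1=\lceil C(\delta/h)\log(1/h)\rceil$, the density $u=Q^{n_0+n_1}p_0$ satisfies $\|u\|\le C\delta^{-d/4}$.

**Step III: displacement.** The first $n_0$ steps move the law by at most $Cn_0\sqrt h$ in $W_1$. For the next $n_1$ steps, form $m_j^\pm$ as in C.2, with $w_j$ replaced by a coordinate $f$ of a fixed embedding of $\mathcal M$. Then
$$\sum_{j<n_1}(m_j^+-m_j^-)=2f(Z_{n_1})-2f(Z_0)+O(r).$$
In stationarity, both sequences are conditionally sub-Gaussian with variance parameter $Ch$. So $\mathbb E\exp\big(c\rho(Z_0,Z_{n_1})^2/(n_1h)\big)\le C$. By Cauchy–Schwarz and Jensen's inequality, an initial density of norm at most $h^{-C}$ has expected displacement at most $C\sqrt\delta\log(1/h)$.

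By (1), the heat kernel is $C$-Lipschitz in space and time for $t\ge1/2$. Apply (23) to $u$ with $k=n-n_0-n_1$:
$$\mathsf{TV}(Q^np_0,p_{nh})\le Ch^{c_1}\delta^{-d/4}+CW_1(u,p_0)+C(n_0+n_1)h\le Ch^c+C\sqrt h\log H.\qquad∎$$

### E.3 Proof of Theorem 3

Fix $h$ and $T$. Below, $o(1)$ refers to $n\to\infty$ in Lemma 4, and constants depend only on $d$.

**Step I: rescaling.** After relabeling coordinates, $\|\bar v^1_{\ell_0}\|\le1-2c$. Stationarity and the triangle inequality give $\|\bar v^1_L\|\le1-c$ for all $L$ above a constant $L_0$.

Reversing velocities shows that
$$\Pi\bar v_L=\frac1{2L}\,\Pi\Big(\int_0^L-\int_{-L}^0\Big)U_sv\,ds.$$
The spectral multiplier has modulus $(1-\cos L\omega)/|L\omega|$, so $\sum_i\|\Pi\bar v_{2^ir}\|^2\le C$. We can therefore choose $m=2^i\ge4$, bounded in terms of $h$, with $mr\ge L_0$ and $\|\Pi\bar v_{mr}\|\le h$.

Set $g(x)=g_n(mx)$. Then $\|g-I\|_{C^\alpha}\le Cm^\alpha n^{2\alpha-3/2}=o(1)$. A step has the form $\exp_x(r\xi)=x+r\bar v(x,\xi)$, where $\bar v$ is $2\pi/m$-periodic in $x$ and
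$$|\bar v|\le C|\xi|,\qquad\|\Pi\bar v\|\le h,\qquad\|\bar v^1\|\le1-c,\qquad\|\xi^1\|=1+o(1).\tag{24}$$
A $2\pi/m$-periodic function is orthogonal to $e^{ix_1}$ and $e^{2ix_1}$. In particular $p_0$ has mass one.

Put $\phi=\cos x_1$ and $a_t=\frac12e^{-t/2}$. The function $1+a_t\phi$ solves the heat equation for $g$ up to a source that is $o(1)$ in $H^{-1}$. The energy estimate, together with (1) at exponent $1/2$, gives $p_t=1+a_t\phi+o(1)$ in $C^1$ for each $t>0$.

**Step II: part (b).** We have $\langle e^{ix_1},Qe^{ix_1}\rangle=\mathbb E\cos(r\bar v^1)\ge1-(1-c)h/2$. For even $k$, periodicity and Jensen's inequality give
$$2\langle\phi,Q^k\phi\rangle=\langle e^{ix_1},Q^ke^{ix_1}\rangle\ge\big(1-(1-c)h/2\big)^k.$$
On the other hand, $2\langle\phi,P_{kh}\phi\rangle=e^{-kh/2}+o(1)$. For small $h$ and $kh\in[1,2]$, these differ by at least a constant. This proves (b).

**Step III: part (a).** Let $q_t$ be the law of the sampler at a grid time $t=T-kh\ge1$. For large $n$, the exact scores satisfy $|s_t|\le2e^{-t/2}$ at all these times. With zero scores the algorithm preserves $\mu$, resets included, because the geodesic flow preserves speed. The Gaussian likelihood ratio then gives
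$$\|q_t\|^2\le\exp\Big(\sum h\|s\|_\infty^2\Big)\le C.$$

Expand this likelihood ratio and $\phi$ over one step. Resets contribute $O(h^2)$. The term $r\,q_t(\phi'\,\Pi\bar v^1)$ is $O(h^{3/2})$, by (24) and the bound on $\|q_t\|$. Hence
$$q_{t-h}(\phi)-q_t(\phi)=h\,q_t(\Psi_t)+O(h^{3/2}),$$
where
$$\Psi_t=-\tfrac12\cos x_1\,\Pi[(\bar v^1)^2]-\sin x_1\,\Pi[\bar v^1\langle s_t,\xi\rangle]$$
is bounded. Since $p_t\langle s_t,\xi\rangle=dp_t(\xi)$, periodicity gives
$$p_t(\Psi_t)=\frac{a_t}4\big(2\langle\bar v^1,\xi^1\rangle-\|\bar v^1\|^2\big)+o(1)=\frac{a_t}4\big(1-\|\bar v^1-\xi^1\|^2\big)+o(1).$$
The true increment is $p_{t-h}(\phi)-p_t(\phi)=ha_t/4+O(h^2)+o(1)$.

Let $\varepsilon_0$ be the largest value of $\mathsf{TV}(q_t,p_t)$ over grid times in $[1,2]$. Subtract the two increments and sum over these times. Since $\|\bar v^1-\xi^1\|\ge c/2$ by (24), we obtain
$$c'\le C\varepsilon_0+C\sqrt h+o(1)$$
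for a constant $c'>0$. Taking $h_0$ small and $n$ large proves (a). ∎

### E.4 Proof of Theorem 4

**Part (a).** We include the standard argument. Put $\beta=\alpha-1$. In coordinates,
$$\exp_x(rv)=x+rv-\tfrac h2\Gamma(x)[v,v]+O(|rv|^{2+\beta}).$$
Hence $\|Qf-f-\frac h2\Delta f\|_\infty\le Ch^{1+\beta/2}\|f\|_{C^{2,\beta}}$.

Let $\varphi$ be $1$-Lipschitz with mean zero. We use the Schauder estimate $\|f\|_{C^{2,\beta}}\le C(\|f\|_\infty+\|\Delta f\|_{C^\beta})$ (Gilbarg and Trudinger, 2001, Theorem 6.2). With (1), telescoping gives $\|(Q^n-P_{nh})P_\delta\varphi\|_\infty\le CDh^{\beta/2}$. The generator has bounded coefficients, so $\|P_\delta\varphi-\varphi\|_\infty\le C\sqrt\delta$. Optimizing in $\delta$ proves (a).

**Part (b).** By taking products, it suffices to work in the plane. Write $B_R$ for the disc of radius $R$ about $0$.

*One trap.* Fix $R,L,\varepsilon>0$. Choose a smooth, compactly supported $\vartheta:(0,L+1)\to[0,\pi/2)$ with $\int_0^{L+1}\cos\vartheta<R$. Put
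$$\varrho(s)=\int_0^s\cos\vartheta,\qquad\omega(s)=\int_0^s\frac{\sin\vartheta}\varrho,\qquad F=\varrho\sin\vartheta.$$
In the spiral coordinates $(s,\psi)\mapsto\varrho(s)e^{i(\psi+\omega(s))}$, the flat metric is $(ds+F\,d\psi)^2+\varrho^2\cos^2\vartheta\,d\psi^2$.

Let $\sigma$ be smooth and $2\pi$-periodic, with $\sigma'=1$ near a closed arc of relative length $1-\varepsilon$. For a large integer $m$, define
$$g=\Big(\big(1+m^{-1}F'(s)\sigma(m\psi)\big)ds+F\,d\psi\Big)^2+\varrho^2\cos^2\vartheta\,d\psi^2.$$
This metric is flat near $0$ and outside $B_R$, and $\|g-I\|_{C^\alpha}=O(m^{\alpha-1})$.

Where $\sigma'(m\psi)=1$, the first square is $du^2$ with $u=s+F\sigma(m\psi)/m$. There the spirals $\psi=\text{const}$ are geodesics. Their initial directions include a compact set $\Theta$ of relative measure $1-\varepsilon$, and they move strictly outward. By continuous dependence on initial data, there is $R_0>0$ such that $g$ is flat on $B_{2R_0}$, and every geodesic leaving $B_{R_0}$ with direction in $\Theta$ remains in $B_R\setminus B_{R_0}$ for length $L$.

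*Nesting.* We prove the following by induction on $n$. For all $R,\varepsilon>0$, some smooth metric, flat outside $B_R$ and $\varepsilon$-close to $I$ in $C^\alpha$, keeps the first $n$ geodesic segments in $B_R$ with probability at least $1-\varepsilon$. For $n=0$, take the flat metric.

For the inductive step, choose $L$ with $\Pr(r|\xi|>L)\le\varepsilon/3$. Build a trap with parameters $R,L,\varepsilon/3$ that is $\varepsilon/2$-close to $I$. Inside $B_{R_0}$, insert the metric for $n-1$ steps with parameters $R_0,\varepsilon/3$.

If the $n$th segment is the first to leave $B_{R_0}$, the law of its exit direction does not depend on the outer trap. Average over rotations of that trap. For some rotation, the probability of such an exit with direction outside $\Theta$ is at most $\varepsilon/3$. The three failure probabilities sum to at most $\varepsilon$. Taking $R\le\min(\varepsilon,1)$ and placing the disc in the torus completes the proof. ∎
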